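# Byzantine Machine Learning: the exact robustness of MultiKrum up to one third of adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning relies on aggregation rules to withstand Byzantine workers. The robustness coefficient of a rule is its worst squared error in estimating the honest mean, relative to the honest variance. Bareilles, Bouaziz, Fageot and El Mhamdi bounded the coefficient $\kappa_m^\star$ of $m$-MultiKrum with $n$ workers, $f$ of them Byzantine, but their upper and lower bounds do not meet. We determine $\kappa^\star_m$ exactly for every $n>3f$ and every $m$, in dimension at least $n-2f$. The one exception is $m=n-f-1$ with $n\le4f$, where we determine it up to a factor $1+O(1/n)$. For $2f<n\le3f$, we determine it exactly when $m\le f$ and within an additive error of $4$ otherwise. This gives the sharp constant at the breakdown point for all $m$.

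## 1. Introduction

In distributed learning, a server repeatedly combines vectors sent by $n$ workers. If $f$ of them are Byzantine, that is, free to send anything, plain averaging must be replaced by a robust aggregation rule. A common choice is $m$-MultiKrum [3]. It scores each vector by the distances to its nearest neighbors and averages the $m$ best vectors.

Bareilles, Bouaziz, Fageot and El Mhamdi [2] measure a rule by its *robustness coefficient*. Their main result [2, Theorem 1] is that, for $n>2f$ and $1\le m\le n-f$, the coefficient of $m$-MultiKrum satisfies
$$\kappa_m^\star\le B_m:=\frac{n-f}{n-2f}\min\left\{(\sqrt2+1)^2,\ \Big(\frac{\sqrt{n-2f}+\sqrt{2f}}{\sqrt m}+\frac fm\Big)^2\right\}.$$
This bound never drops below $1$, however few the adversaries. It also does not identify the worst attacks or the best value of $m$. These questions call for the coefficient itself.

### 1.1. Contributions

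- Throughout the classical Byzantine range $n>3f$, we replace $B_m$ by a bound $K_m$ valid in every dimension. We prove that $K_m$ is attained in dimension at least $n-2f$, except possibly when $m=n-f-1$ and $n\le4f$ (Theorem 1).
- For $2f<n\le3f$, we obtain the exact coefficient when $m\le f$ and locate it within $\pm4$ for all $m$ (Theorem 2).

Section 2 fixes the definitions. Section 3 states the results and constructs the attacks. Section 4 proves the upper bounds, Section 5 gives numerical values, and Section 6 lists what remains open.

### 1.2. Background & Related Work

**Attacks.** El Mhamdi, Guerraoui and Rouault [5] showed that high dimension leaves room to attack distance-based rules. Sharma, Parewa and Kumar [8] place coinciding attackers opposite a regular simplex of honest vectors, to decide when Krum selects an honest input. Our attacks combine such a simplex with the three-cluster example of [2].

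**Defenses / aggregation rules.** Krum and MultiKrum were introduced in [3]. Farhadkhani et al. [6] bounded the error of MultiKrum in terms of the honest diameter.

**Notions of robustness.** Allouah et al. [1] introduced $(f,\kappa)$-robustness, and the coefficient of [2] is the least valid $\kappa$. Paz, Danjou and El Mhamdi [7] computed it exactly for majority vote on sign vectors.

**Known results on MultiKrum's robustness.** To our knowledge, $B_m$ is the best published upper bound. The lower bound $\kappa^\star_{n-f}\ge4f/(n-2f)$ for $n>3f$ is [2, Theorem 4]. We reuse two observations of [1, 2]: a score is at most the sum of squared distances to the honest vectors, and every neighborhood contains $n-2f$ honest vectors.

| Regime | Upper bound of [2] | Value proved here |
|---|---|---|
| $n>3f$, $m$ and dimension as above | $B_m$ | $K_m$ |
| $m=n-f$, $f/n\to0$ | $1+o(1)$ | $4f/(n-2f)$ |
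| $m=n-f$, $f/n\uparrow1/3$ | $9.74\ldots+o(1)$ | $4+o(1)$ |
| any $m$, $f/n\to1/2$ | $(5.82\ldots+o(1))\frac f{n-2f}$ | $(4+o(1))\frac f{n-2f}$ |

*Table 1: The robustness coefficient of $m$-MultiKrum.*

## 2. Robustness of aggregators

**Notations.** Throughout, $f\ge1$, $n>2f$, $1\le m\le n-f$, and
$$h=n-f,\qquad g=n-2f,\qquad k=h-m,\qquad \alpha_0=(m-f)_+ .$$
The inputs are $x_1,\dots,x_n\in\mathbb R^d$. For an index set $A$, we write $\bar x_A$ for the mean and $\Sigma_A=|A|^{-1}\sum_A\|x_i-\bar x_A\|^2$ for the variance.

### 2.1. MultiKrum

We use the definition of [2], with unnormalized scores.

**Definition 1.** The *score* of $x$ is $\sigma(x)=\min_{|J|=h}\sum_{i\in J}\|x-x_i\|^2$, and a minimizing $J$ is a *neighborhood* of $x$. The rule $m$-MultiKrum returns $\bar x_M$, where $M$ indexes the $m$ inputs of smallest score. These inputs are *selected*, and the others are *rejected*.

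Ties go to the smaller index. Our upper bounds hold for any tie-breaking.

### 2.2. The robustness coefficient

A *configuration* consists of the inputs and a set $S$ of $h$ *honest* indices with $\Sigma_S>0$. Put
$$E=\|\bar x_M-\bar x_S\|,\qquad V=h\Sigma_S,\qquad \mathcal K=E^2/\Sigma_S .$$

**Definition 2** ([2]). The coefficient $\kappa_m^\star$ is the supremum of $\mathcal K$ over all configurations.

Let $H=S\cap M$, $R=S\setminus M$ and $\alpha=|H|\in[\alpha_0,m]$. The following letters always denote these functions of $\alpha$:
$$u=m-\alpha,\qquad j=f-u,\qquad c=g-\alpha,\qquad L=h-\alpha=f+c=k+u .$$
Thus $u$ Byzantine inputs are selected, $j$ are rejected, and $|R|=L$. Any $g$ honest indices include at least $c$ indices of $R$. The conditions $m\le g$, $u\le c$ and $k\ge f$ are equivalent.

## 3. The value of $m$-MultiKrum's $\kappa_m^\star$

### 3.1. The sharp upper bounds

For $\alpha_0\le\alpha\le\min(m,g)$, and with $L/0=\infty$, define
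$$\Phi_\alpha(s)=\frac h{m^2}\cdot\frac{(un/g+\alpha s)^2}{L+\alpha s^2},\qquad I_\alpha=\Big[\frac fg,\ \min\Big(\frac ng,\frac L\alpha\Big)\Big].$$
The function $\Phi_\alpha$ is nondecreasing on $[0,s_0]$ and nonincreasing afterwards, where $s_0=Lg/(un)$.

For a triple $(a,p,q)$, put $r=q-p$, $b=(q-2p)_+$ and
$$
\begin{aligned}
\mathcal E&=cp+fq-\tfrac{k\alpha}m a, & Q_0&=\alpha c(p-a)^2+\alpha f(q-a)^2+cfr^2,\\
G&=fb^2+2upb, & Q_1&=c^2p^2+c\alpha a^2+\alpha f(q-a)^2,
\end{aligned}
$$
$$\Psi_\alpha(a,p,q)=\frac{\mathcal E^2}{\max(Q_0,\ Q_1+cG)} .$$
Call the triple *admissible* if $0\le a\le p\le q$, $p>0$ and $2(\alpha a+cp)\le gq$. By homogeneity, one may take $p=1$.

**Theorem 1.** *Let $n>3f$, and set*
$$K_m=\begin{cases}\displaystyle\max_{s\in I_{m-f}}\Phi_{m-f}(s)&\text{if } m\ge n/2,\\[2mm] \displaystyle\max_{\substack{\alpha\in\mathbb Z\\ \alpha_0\le\alpha\le\min(m,g/2)}}\ \sup_{(a,1,q)\text{ admissible}}\Psi_\alpha(a,1,q)&\text{if } m<n/2.\end{cases}$$
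*Then $\kappa_m^\star\le K_m$ in every dimension. If $d\ge g$, then $\kappa_m^\star=K_m$, except possibly when $m=h-1$ and $n\le4f$.*

For $m\ge n/2$, projecting $s_0$ onto $I_{m-f}=[\frac fg,\frac{n-m}{m-f}]$ gives
$$K_m=\begin{cases}\dfrac{m-f}{n-m}\Big(\dfrac{nh}{gm}-1\Big)^2&\text{if } g(m-f)\ge fn,\\[3mm] \dfrac{f^2(h+m)^2}{m^2\,(fg+k(g-f))}&\text{if } g^2(n-m)\le f^2n,\\[3mm] \dfrac h{m^2}\Big(\dfrac{f^2n^2}{g^2(n-m)}+m-f\Big)&\text{otherwise.}\end{cases}$$
In particular $K_{n-f}=4f/(n-2f)$, so the lower bound of [2] at $m=n-f$ is exact. The formula for $m<n/2$ also simplifies on an explicit range.

**Corollary 1.** *If $n>3f$, $d\ge g$, $(n+f)/3\le m<n/2$ and $mk\ge fh$, then $\kappa_m^\star=m/(m-f)$.*

*Proof.* For $\alpha\ge m-f$ we have $k\alpha\ge fm$. Admissible triples therefore satisfy $0\le\mathcal E\le cp+f(q-a)$, and Cauchy–Schwarz gives $\mathcal E^2\le(1+f/\alpha)Q_1\le\frac m{m-f}Q_1$. Equality holds for $\alpha=m-f$ at the admissible triple $(0,\alpha,k)$. There $G=0$ and $Q_1-Q_0=k(k-\alpha)(m^2-fh)$. This is nonnegative: $fh\le mk\le h^2/4$ gives $h\ge4f$, whence $9m^2\ge(h+2f)^2\ge9fh$. ∎

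The second theorem covers the remaining values of $f$.

**Theorem 2.** *For all $n>2f$, $m$ and $d$, we have $\kappa_m^\star\le n^2/(fg)$. If $n\le3f$, equality holds for $m\le f$, and for every $m$,*
$$\Big|\kappa_m^\star-\frac{4f}g-\frac gf\Big|\le4 .$$

Both theorems are proved in Section 4.3.

### 3.2. Two lower bounds

Expanding the definitions gives
$$Q_1+cG=Q_0+c\Delta,\qquad \Delta:=\big(2(\alpha a+cp)-gp\big)p-fr^2+G. \tag{1}$$
Set $v=\Delta_+/h$. For an admissible triple with $p=1$,
$$\Delta=gz-f\min(r,1)^2-2jb,\qquad z:=\tfrac2g(\alpha a+c)-1\le\min(r,1). \tag{2}$$

**Proposition 1.** *Let $n>3f$, $\alpha_0\le\alpha\le\min(m,g)$ and $d\ge\max(c,1)$. Let $(a,p,q)$ be admissible and satisfy*
$$cv=0\quad\text{or}\quad(c+1)v\le(c-1)p^2. \tag{3}$$
*Then $\kappa_m^\star\ge\Psi_\alpha(a,p,q)$.*

*Proof.* Take $p=1$ and a unit vector $e$. Let $b'$ be the largest number in $[0,b]$ with $2jb'\le(gz-f)_+$. By (2),
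$$v\le r,\qquad hv\ge gz-f\min(r,1)^2-2jb'. \tag{4}$$
Use the following five groups, of which the last three are honest:

- $B$: $u$ points at $0$;
- $B'$: $j$ points at $-b'e$;
- $H$: $\alpha$ points at $ae$;
- $C$: the $c$ vertices of a regular simplex orthogonal to $e$, with center $e$ and squared circumradius $v$;
- $W$: $f$ points at $qe$.

The points farthest from $0$ are those of $W$, so $\tau:=\sigma(0)=\alpha a^2+c(1+v)+jb'^2$. We compare the other scores with $\tau$.

*Group $H$.* Omitting $W$ gives $\sigma(ae)\le\tau+a\,(ha-g(1+z)+2jb')$. If $jb'=0$, the bracket is nonpositive because $ha\le2ga\le g(1+z)$. Otherwise $2jb'\le gz-f$, and the bracket is at most $ha-h\le0$.

*Group $B'$.* For any $h$ inputs, $\sum\|x_i+b'e\|^2\ge\sum\|x_i\|^2+(h-2j)b'^2\ge\tau$.

*Group $W$.* The farthest points are the Byzantine ones. Hence $\sigma(qe)=\tau-jb'^2+gq(r-z)\ge\tau$, since $r-z\ge b$.

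*Group $C$.* By (3), the squared distances within $C$ are at most $1+v$, as are those from $C$ to $H$. So a neighborhood omits the Byzantine points if $r\le1$, and omits $W$ if $r>1$. In both cases the score is $\tau+hv-gz+f\min(r,1)^2+2jb'$, which is at least $\tau$ by (4).

If $B\cup H$ is indexed first, it is therefore selected. Then $hE=\mathcal E$ and $hV=Q_0+chv$, and (1) concludes. ∎

**Proposition 2.** *If $n\le3f$, then $\kappa_m^\star\ge(n-2h\alpha_0/m)^2/(fg)$ in every dimension.*

*Proof.* As in [2], use three clusters on a line: $f$ Byzantine points at $0$, $g$ honest points at $1$ and $f$ honest points at $2$. Their scores are $g$, $f$ and $g$. Since $g\le f$, a suitable indexing selects $\min(m,f)$ points at $0$ and $\alpha_0\le g$ points at $2$. The output is $2\alpha_0/m$, while $\bar x_S=n/h$ and $\Sigma_S=fg/h^2$. ∎

## 4. Proofs

We fix a configuration with $E>0$ and, unless stated otherwise, place the origin at $\bar x_S$. We assume $n>3f$, that is, $g>f$, until the proof of Theorem 2.

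### 4.1. Mean-variance and score relations

We freely use the identity $\sum_A\|x_i-x\|^2=|A|(\Sigma_A+\|\bar x_A-x\|^2)$. Applied to $A\subset S$ and to $S\setminus A$, it gives
$$\Big\|\sum_Ax_i\Big\|^2\le|A|\,(h-|A|)\,V/h. \tag{5}$$
If $y$ is a selected input and $i\in R$, then $\sigma(y)\le\sigma(x_i)$. Thus, for any weights $w_l\in[0,1]$ with sum $h$,
$$\sigma(y)\le\sum_lw_l\|x_i-x_l\|^2,\qquad\text{and in particular}\qquad\sigma(y)\le V+h\|x_i\|^2. \tag{6}$$

### 4.2. Two key lemmas

These lemmas treat the case $\alpha\le c$, in which $c\ge g/2$. Let $\omega=1$ if $m\le g$ and $\omega=\frac12$ otherwise, and put $\bar Q=\max(Q_0,Q_1+\omega cG)$. When $\alpha=0$, we fix $a=0$.

**Lemma 1.** *If $\alpha\le c$, there are $a,p,q\ge0$ with $\mathcal E\ge hE$ and $\bar Q\le hV$.*

*Proof.* **Step 1: a pivot.** If $u\ge1$, let $y$ be a selected input maximizing $\|uy+\sum_Hx_i\|$. If $u=0$, let it maximize $\langle y,\sum_Hx_i\rangle$. Write $uy+\sum_Hx_i=-m\hat Ee$, with $\|e\|=1$ and $\hat E\ge0$. Convexity gives $\hat E\ge E$.

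For the rest of this proof, move the origin to $y$ and set $t_i=\langle x_i,e\rangle$. Then $\hat E=\bar t_S-\frac1m\sum_Ht_i$. For $l\in M$, the choice of $y$ gives $\|ux_l-m\hat Ee\|\le m\hat E$ and
$$t_l\ge0,\qquad u\langle x_l,\xi\rangle\ge-m\hat E\,(\|\xi\|-\langle\xi,e\rangle)\quad\text{for all }\xi\in\mathbb R^d. \tag{7}$$

**Step 2: projection.** Let $N$ be a neighborhood of $y$. Choose $C\subset N\cap R$ of size $c$, and put
$$D=S\setminus C,\quad\gamma=\bar x_C,\quad f_2=|N\setminus S|,\quad f_1=f-f_2 .$$
Then $H\subset D$ and $|N\cap D|=\alpha+f_1$. Sort $D$ by increasing $t_i$ into blocks $D_0,D_1,D_2$ of sizes $\alpha,f_1,f_2$. Let $a_0$ be the mean of $t$ on $D_0$ (zero if $\alpha=0$), and $q_0$ its mean on $D_1\cup D_2$. Define $(a_1,p_1,q_1)$ by
$$a_1=(a_0)_+,\qquad p_1=\langle\gamma,e\rangle,\qquad\alpha a_1+fq_1=\Big(\sum_Dt_i\Big)_+ .$$
Then $0\le a_1\le q_1$ and $\alpha(q_1-a_1)^2\le\alpha(q_0-a_0)^2$. Also $q_1\le q_0$ unless $q_1=0$. Since $\sum_Ht_i\ge\alpha a_1$, this triple has $\mathcal E\ge h\hat E$.

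It also has $Q_0\le hV$. Indeed, $Q_0/h^2$ is the variance of three values with multiplicities $\alpha,c,f$. Projecting, averaging within classes, and pulling two classes together at fixed sum do not increase the variance. This covers the case $\sum_Dt_i\ge0$. Otherwise $p_1>0$, and $Q_0=c|D|p_1^2\le c|D|(p_1-\bar t_D)^2\le hV$.

**Step 3: scores.** Let $\rho^2$ be the mean of $\|x_i-\gamma\|^2$ over $D_2$; it is not needed if $f_2=0$. In (6), give each $l\in N\setminus S$ an arbitrary weight $w_l\in[0,1]$. Give weight $1-\sum_{N\setminus S}w_l/f_2$ to each index of $D_2$, and weight $1$ to the rest of $S$. Averaging over $i\in C$ yields
$$c\|\gamma\|^2+\sum_{N\setminus C}\|x_l\|^2\le h\Sigma_C+\sum_D\|x_i-\gamma\|^2+\sum_{N\setminus S}w_l\big(\|x_l-\gamma\|^2-\rho^2\big).$$
Moreover,
$$hV=hc\Sigma_C+c\sum_D\|x_i-\gamma\|^2+|D|^2\Sigma_D,\qquad |D|^2\Sigma_D\ge\alpha f(q_1-a_1)^2,$$
and $\sum_{N\cap D}\|x_i\|^2\ge\alpha a_1^2+f_1(\bar t_{D_1})_+^2$. Optimizing the weights, we obtain
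$$hV\ge c^2\|\gamma\|^2+c\alpha a_1^2+\alpha f(q_1-a_1)^2+c\Pi, \tag{8}$$
where
$$\Pi=f_1(\bar t_{D_1})_+^2+\sum_{N\setminus S}\pi_l,\qquad\pi_l=\|x_l\|^2+\big(\rho^2-\|x_l-\gamma\|^2\big)_+ .$$

**Step 4: the triple.** If $p_1>q_1$, take $(a,p,q)=(a_1,p_1,q_1)$. Otherwise take
$$p=\min\Big(\|\gamma\|,\frac{cp_1+fq_1}{c+f}\Big),\qquad q=q_1-\frac cf(p-p_1),\qquad a=\min(a_1,q).$$
The new triple is nonnegative, $\mathcal E$ has not decreased, and $Q_0$ has not increased. Put $\delta=p-p_1\ge0$. Since $f(q_1-a_1)^2\ge f(q-a)^2+2c(q-a)\delta$, inequality (8) gives $hV\ge Q_1+c\,(\Pi+2\alpha(q-a)\delta)$. It remains to show that
$$\Pi+2\alpha(q-a)\delta\ge\omega G. \tag{9}$$

**Step 5: proof of (9).** We may assume $b>0$, so that $p=\|\gamma\|$. Put $b_i=\bar t_{D_i}-q_0+b$ for $i=1,2$, with $b_i=b$ for an empty block. With $\delta'=(1+c/f)\delta$, we have
$$f_1b_1+f_2b_2=fb,\qquad b_2\ge b,\qquad\bar t_{D_1}\ge2p+b_1,\qquad\rho\ge p+b_2+\delta'.$$
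Every $l\in N\setminus S$ has $\pi_l\ge b_2^2$. This is clear if $\|x_l\|\ge b_2$, and otherwise follows from $\|x_l-\gamma\|\le\|x_l\|+p$.

At least $u-f_1$ and at most $u$ of these indices are selected. For them we improve the bound, using $\rho^2-p^2\ge b_2^2+2pb+2r\delta'$.

Suppose first that $m\le g$. Then $u\le c$, so $mc/h\ge ug/h\ge u/2$. As $q\le2r$ and $c/f\ge\frac12$,
$$m\hat E\le\frac mh\mathcal E=uq+\alpha(q-a)-\frac mh\big(cr+\alpha(q-a)\big)\le\alpha(q-a)+u\Big(1+\frac cf\Big)r .$$
Applying (7) with $\xi=\gamma$ gives
$$\pi_l\ge\rho^2-p^2+2\langle x_l,\gamma\rangle\ge b_2^2+2pb-\tfrac2u\alpha(q-a)\delta .$$

Suppose now that $m>g$. Since $t_l\ge0$, we have $\|x_l+\gamma\|^2\ge(p_1)_+^2\ge p^2-2p\delta$. Hence
$$\pi_l\ge\|x_l\|^2+\tfrac12\big(\rho^2-\|x_l-\gamma\|^2\big)=\tfrac12\big(\rho^2-2p^2+\|x_l+\gamma\|^2\big)\ge\tfrac12(b_2^2+2pb).$$

In both cases, summing and applying Jensen's inequality shows that the left side of (9) is at least
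$$\omega\big[f_1(2p+b_1)_+^2+f_2b_2^2+2(u-f_1)pb\big]\ge\omega\big[f(b+2pf_1/f)^2+2(u-f_1)pb\big]\ge\omega G.\qquad∎$$

When $m>g$ and $c\ge1$, define
$$\eta=\frac{Lg^2+\alpha f^2}{un+\alpha f},\qquad\theta=\frac12\Big(1-\frac\eta f\Big),\qquad\lambda=\frac12\Big(f-c-\frac{k\eta}h\Big).$$
The identities $Lg^2+\alpha f^2=h(fg+c(g-f))$ and $un+\alpha f=h(2f+c)-kn$ give
$$n\lambda=f(\alpha-c)+f\theta(2f+c). \tag{10}$$

**Lemma 2.** *Let $\alpha\le c$, and suppose that $m\le g$ or $\lambda<0$. The maximum of $\mathcal E_+^2/\bar Q$ over nonzero nonnegative triples is attained at an admissible triple, where it equals $\Psi_\alpha$.*

*Proof.* A maximizer exists by homogeneity, since $\bar Q$ is positive away from the origin. At a maximizer $\mathcal E>0$, and no feasible move can lower $\bar Q$ without lowering $\mathcal E$. The direction $(0,f,-c)$ preserves $\mathcal E$. Along it, the derivatives of $Q_0$ and $Q_1+\omega cG$, divided by $2cf$, are for $q\ne2p$
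$$-hr\qquad\text{and}\qquad cp-\alpha(q-a)-\omega\mathbf 1_{q>2p}\Big[(c+2f-u)b+\frac{c+2f}fup\Big]. \tag{11}$$

*Case $q<2p$.* If $q<p$, both quantities in (11) are positive, which is impossible. So $0\le r<p$. If $Q_1>Q_0$, the second quantity must be nonpositive, so $\alpha a+cp\le\alpha q\le gq/2$. If $Q_1\le Q_0$, then (1) and $fr^2\le grp$ again give $\alpha a+cp\le gq/2$. As $q<2p$, this also forces $a\le p$. The triple is admissible and $G=0$.

*Case $q\ge2p$.* If $q>2p$, and either $p=0$ or $m>g$ (that is, $u>c$), both quantities in (11) are negative. Hence $p>0$, and $q=2p$ when $m>g$. In particular $\omega G=G$. It remains to exclude $a>p$. Note that $a\le q$, since otherwise lowering $a$ improves the ratio.

Suppose $a>p$ and $m\le g$, so that $k/m\ge f/g$. The direction $(-f,0,-k\alpha/m)$ preserves $\mathcal E$. The rates of decrease of $Q_0$ and $Q_1+cG$, divided by $2\alpha f$, are respectively at least
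$$c(a-p)-f(q-a)+\tfrac fg\big(\alpha(q-a)+cr\big)=\tfrac{ch}g(a-p)>0,$$
$$ca-f(q-a)+\tfrac fg\big(\alpha(q-a)+cb\big)\ge\tfrac{2cf}g(a-p)>0 .$$
This contradicts maximality.

Suppose $a>p$ and $m>g$. Normalize $p=1$ and $q=2$. For $a\ge1$, equation (1) gives $\bar Q=Q_1$. The ratio $\mathcal E/\sqrt{Q_1}$ of an affine function to a convex one is quasi-concave in $a$ where it is positive. Its derivative at $a=1$ is therefore nonnegative. But its logarithmic derivative there equals $2\alpha\lambda/(fg+c(g-f))<0$. ∎

### 4.3. Three upper bounds on MultiKrum's error

Return to the origin $\bar x_S=0$. Put $e=\bar x_M/E$ and $t_i=\langle x_i,e\rangle$. Let $y$ now be a selected input with the largest coordinate $Y=\langle y,e\rangle$, and let $T=\sum_Ht_i=-\sum_Rt_i$. Then
$$E\le Y,\qquad mE\le uY+T .$$
Let $N$ be a neighborhood of $y$. Let $U$ consist of the $g$ indices of $N\cap S$ with the largest $t_i$, and let $F=S\setminus U$.

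**Proposition 3.** *If $c\le0$, then $\mathcal K\le\Phi_g(f/g)$.*

*Proof.* Here $1\le L\le f\le\alpha$. We have $Y\le\bar t_U+\sqrt{\sigma(y)/g}$. By (5) and (6),
$$\bar t_U^{\,2}\le\frac{fV}{gh},\qquad hT^2\le\alpha LV\le fgV,\qquad L\sigma(y)\le LV+h\Big(V-\frac{T^2}\alpha\Big).$$
Apply Cauchy–Schwarz to $L\bar t_U+T+L\sqrt{\sigma(y)/g}$ with weights $\frac f{2h},\frac g{2h},\frac12$:
$$(LY+T)_+^2\le\frac2g\Big[(2L^2+hL)V+hT^2\Big(1-\frac L\alpha\Big)\Big]\le\frac{4hL}gV\le4h^2\frac{f\Sigma_S}g .$$
Now $uY+T=\frac uL(LY+T)+\frac kLT$, and $u/L=1-k/L\le(m-g)/f$. Hence
$$mE\le\sqrt{f\Sigma_S/g}\,\big(g+n(m-g)/f\big),$$
which is the claim. ∎

**Proposition 4.** *If $1\le c\le\alpha$, then $\mathcal K\le\Phi_\alpha(s)$ for some $s\in[0,L/\alpha]$.*

*Proof.* Set $x_i'=x_i-(t_i)_+e$ for $i\in H$, and $x_i'=x_i$ for $i\in R$. Define $w\ge0$ by $Lw^2=\sum_S\|x_i'\|^2$, and let $\rho=\min_R\|x_i\|\le w$. Since $t_i\le Y$ on $H$, Young's inequality gives, for $i\in S$,
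$$\|x_i-y\|^2\le\|x_i'-y\|^2\le\frac{2h}n\|y\|^2+\frac{2h}g\|x_i'\|^2 .$$
Also $V+h\|y\|^2-\sum_F\|x_i-y\|^2\le\sigma(y)\le V+h\rho^2$. Using $|U\cap R|\ge c$ and $2c\le g$, we obtain
$$\frac gn\|y\|^2\le\rho^2+\frac2g(Lw^2-c\rho^2)\le\frac ngw^2 .$$
Thus $0<Y\le nw/g$. Moreover $T\le Lw$ and $V\ge Lw^2+T_+^2/\alpha$. Take $s=T_+/(\alpha w)$. ∎

The last bound is needed only when $n\le4f$. It combines score inequalities into a quadratic certificate, in the spirit of performance estimation [4].

**Proposition 5.** *If $m>g$, $c\ge1$, $\theta\ge0$ and $\lambda\ge0$, then $\mathcal K\le\Phi_{m-f}(f/g)$.*

*Proof.* Put $\Lambda=\lambda+c$, $\ell=h\lambda/f$, $\mu=\Lambda-\theta L$ and $\nu=h\eta/g$. Lemma A.2 establishes
$$
\begin{gathered}
g\le2f,\qquad\theta\le\tfrac14,\qquad\lambda\le\tfrac f2,\qquad\mu\ge f\theta,\qquad\Lambda\ge h\theta,\\
\Lambda g-c\theta f=u\eta,\qquad h-\ell=f-\lambda+c\theta+2\mu .
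\end{gathered}\tag{12}
$$
Let $Z=N\setminus U$. If an honest index of $Z$ has $t_i>Y$, then $E\le\bar t_U$, and (5) gives $\mathcal K\le f/g$. Since $k<f$, this is smaller than $\Phi_{m-f}(f/g)=\frac{f^2(h+m)^2}{m^2(fg+k(g-f))}$. We may thus assume that only rejected Byzantine indices of $Z$ have $t_i>Y$. There are at most $j$ of them. Rescale so that $mE=(un+\alpha f)/g$.

**Step 1: the certificate.** Choose $C\subset U\cap R$ of size $c$. Put $A=U\setminus C$, $\gamma=\bar x_C$ and $\zeta=\bar x_Z-\bar x_F$. For $i\in C$, use (6) on $S$ with multiplier $1-\theta$, and on $N$ with multiplier $\theta$. For $i\in R\setminus C$, use it on $S$ with multiplier $\lambda/f$. Sum these inequalities, and substitute $\sum_Cx_i=-\sum_{A\cup F}x_i$ and
$$\sigma(y)=V+h\|y\|^2-\sum_F\|x_i-y\|^2+\sum_Z\|x_i-y\|^2 .$$
The result is
$$hV\ge\mathcal L+\ell\sum_{F\cap H}\|x_i\|^2-\ell\sum_{A\cap R}\|x_i\|^2, \tag{13}$$
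where
$$
\begin{aligned}
\mathcal L={}&h\sum_A\|x_i\|^2+(h-\ell)\sum_F\|x_i\|^2+\Lambda\big(h\|y\|^2-2f\langle y,\zeta\rangle\big)\\
&+(\Lambda-c\theta)\Big(\sum_Z\|x_i\|^2-\sum_F\|x_i\|^2\Big)-2f\theta\Big\langle\sum_{A\cup F}x_i,\zeta\Big\rangle .
\end{aligned}
$$
We regard $\mathcal L$ as a quadratic form in independent variables, namely $y$ and the vectors indexed by $A$, $F$ and $Z$.

**Step 2: convexity.** We claim that, for all values of these variables,
$$\mathcal L\ge(h-2f\theta)\sum_A\|x_i\|^2+(f-\lambda)\sum_F\|x_i\|^2. \tag{14}$$
By (12), the difference of the two sides is at least the sum of the three left sides below:
$$2f\theta\sum_A\big(\|x_i\|^2-\langle x_i,\zeta\rangle\big)\ge-\tfrac12f\theta\alpha\|\zeta\|^2,$$
$$\Lambda\big(h\|y\|^2-2f\langle y,\zeta\rangle\big)\ge-\tfrac{\Lambda f^2}h\|\zeta\|^2,$$
$$(\mu+f\theta)\sum_Z\|x_i\|^2+(\mu-f\theta)\sum_F\|x_i\|^2-2f^2\theta\langle\bar x_F,\zeta\rangle\ge f\big(\tfrac\mu2+f\theta\big)\|\zeta\|^2 .$$
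The third inequality uses Jensen's inequality on $Z$ and on $F$, and $\|\bar x_Z\|^2+\|\bar x_F\|^2\ge\|\zeta\|^2/2$. The right sides sum to $\frac{f(g-f)}{2h}(\Lambda-h\theta)\|\zeta\|^2\ge0$.

**Step 3: clipping.** As a function of a single $Z$-variable $x$, the form $\mathcal L$ is $\Lambda\|x-y\|^2-c\theta\|x-\gamma\|^2$ plus a constant. Lower to $Y$ the $e$-coordinate of each $Z$-variable that exceeds $Y$. Each such change raises $\mathcal L$ by at most
$$\frac{c^2\theta^2\|y-\gamma\|^2}{\Lambda-c\theta}\le\frac{\theta^2}{1-\theta}\,\sigma(y)\le\frac V3,$$
because $\sigma(y)\le(1+h/L)V\le4V$. The new value $\mathcal L'$ thus satisfies $\mathcal L'\le\mathcal L+jV/3$.

**Step 4: expansion.** Expand $\mathcal L'$ around the point whose $A$-variables equal $\frac fge$, whose $F$-variables equal $-e$, and whose $Z$-variables and $y$ equal $\frac nge$. There, half the gradient is:

- $\nu e$ for each $A$-variable;
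- $\frac hg\big(\frac nf\lambda+c-\alpha-\theta(2f+c)\big)e=0$ for each $F$-variable, by (10);
- $-\frac{c\theta h}ge$ for each $Z$-variable;
- $\Lambda he$ for $y$.

By (12), the form takes the value $\nu(un+\alpha f)/g=\nu mE$ at this point. Applying (14) to the quadratic remainder gives
$$\mathcal L'\ge2\nu\Big(uY+\sum_At_i\Big)-\nu mE+(h-2f\theta)\sum_A\|x_i-\tfrac fge\|^2+(f-\lambda)\sum_F\|x_i+e\|^2 .$$
Since $\sum_At_i=T+\sum_{A\cap R}t_i-\sum_{F\cap H}t_i$, inequality (13) yields
$$\Big(h+\frac j3\Big)V\ge\nu mE+\sum_{A\cap R}\varphi(x_i)+\sum_{F\cap H}\psi(x_i), \tag{15}$$
where, writing $t=\langle x,e\rangle$,
$$\varphi(x)=(h-2f\theta)\|x-\tfrac fge\|^2-\ell\|x\|^2+2\nu t,$$
$$\psi(x)=(f-\lambda)\|x+e\|^2+\ell\|x\|^2-2\nu t .$$

**Step 5: the two sums.** We have $\nu=\frac{hf}g(1-2\theta)$ and $h-2f\theta-\ell\ge g/2$. Thus
$$\varphi(x)\ge\frac g2t^2-4f\theta t+\frac{f^2}{g^2}(h-2f\theta)\ge\frac{f^2}{g^2}(h-2f\theta-8g\theta^2)\ge\frac fg\nu .$$
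If $t\le0$, then $\psi(x)\ge0$. If $t>0$, then $\ell\ge\lambda$ and $\lambda\le f/2$ give
$$\psi(x)\ge f(t+\tfrac12)^2-2\nu t\ge\nu-\frac{\nu^2}f\ge-\frac fg\nu .$$
As $|A|=|H|$, we have $|A\cap R|=|F\cap H|$. So the two sums in (15) have a nonnegative total, and
$$\mathcal K\le\Big(1+\frac j{3h}\Big)\Phi_\alpha(f/g),\qquad\Phi_\alpha(f/g)=\frac{(un+\alpha f)^2}{m^2\,(fg+c(g-f))} .$$
Finally, replace $\alpha$ by $\alpha-j=m-f$. The quantity $un+\alpha f\le2fh$ increases by $jh$, so the numerator grows by a factor of at least $(1+\frac j{2f})^2$. Since $g\le2f$, the denominator grows by a factor of at most $1+\frac j{2f}$. The net gain absorbs the factor $1+\frac j{3h}$. ∎

*Proof of Theorem 1.* Lemma A.1 shows that $\Phi_\alpha(s)\le K_m$ whenever $s\in I_\alpha$. There are four cases.

1. If $c\le0$, apply Proposition 3.
2. If $1\le c\le\alpha$ and $s_0\ge f/g$, apply Proposition 4. Here $L/\alpha\le n/g$, and the maximum of $\Phi_\alpha$ on $[0,L/\alpha]$ is attained in $I_\alpha$.
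3. If $1\le c\le\alpha$ and $s_0<f/g$, then $m>g$. Otherwise $k\ge f$ and $u\le c\le g/2$ would give $s_0\ge1$. Now $s_0<f/g$ means $\theta>0$, and (10) gives $\lambda\ge0$. Apply Proposition 5.
4. If $c>\alpha$, then $m<n/2$. When $m\le g$ or $\lambda<0$, apply Lemmas 1 and 2. Otherwise (10) gives $\theta\ge0$, and Proposition 5 applies.

Thus $\mathcal K\le K_m$. For the reverse inequality, Lemma A.1(b) expresses the values of $\Phi_\alpha$ as values of $\Psi_\alpha$. Appendix B verifies (3) for the triples needed to reach $K_m$, outside the stated exception. Proposition 1 concludes. ∎

*Proof of Theorem 2.* Let $y$ be a selected input of largest norm, and let $\rho$ be the least of $\|y\|$ and the norms $\|x_i\|$, $i\in R$. Then $\sigma(y)\le V+h\rho^2$. Let $U$ be any $g$ honest indices in a neighborhood of $y$, and put $V^+=\sum_S\max(\|x_i\|,\rho)^2$. Since $V\le V^+$ and $g\|\bar x_U\|^2+f\rho^2\le V^+$,
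$$\|y\|\le\|\bar x_U\|+\sqrt{\frac{\sigma(y)}g}\le\|\bar x_U\|+\sqrt{\frac{nV^+-gh\|\bar x_U\|^2}{fg}}\le\sqrt{\frac{n^2V^+}{fgh}} .$$
The last step is Cauchy–Schwarz with weights $f/n$ and $h/n$.

Let $\Xi=\sum_S(1-\|x_i\|^2/\rho^2)_+$, with $\Xi=0$ if $\rho=0$. Only selected indices contribute to $\Xi$, and $\rho\le\|y\|$. Using $m\le h$ and $h\rho^2\le V^+$, we get
$$E^2\le\frac1m\sum_M\|x_i\|^2\le\|y\|^2\Big(1-\frac\Xi h\Big),\qquad V=V^+-\Xi\rho^2\ge V^+\Big(1-\frac\Xi h\Big).$$
Hence $\mathcal K\le n^2/(fg)=(2f+g)^2/(fg)$.

For $n\le3f$, Proposition 2 matches this bound when $m\le f$. Since $\alpha_0/m\le g/h$, it gives at least $(2f-g)^2/(fg)$ for every $m$. ∎

## 5. Numerical illustrations

Table 2 evaluates the closed forms of Section 3.1.

| $f$ | 10 | 10 | 10 | 24 | 24 | 30 | 30 | 30 |
|---|---|---|---|---|---|---|---|---|
| $m$ | 40 | 50 | 90 | 73 | 76 | 50 | 60 | 70 |
| $B_m$ | 6.33 | 4.95 | 2.62 | 5.75 | 5.49 | 10.20 | 9.39 | 7.79 |
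| $\kappa_m^\star$ | 1.33 | 1.25 | 0.50 | 1.82 | 1.85 | 3.70 | 3.25 | 3.00 |

*Table 2: The bound of [2] and the exact coefficient, for $n=100$ and $d\ge g$.*

The columns with $f=24$ show that $m=n-f$ need not be the most robust choice, although it minimizes $B_m$.

The maximum over $\alpha$ in Theorem 1 cannot be dropped. For $n=100$ and $f=m=10$, the supremum for $\alpha=0$ is $25/16$, whereas $\Psi_{10}(0,1,5/2)=19/12$ is larger. In this instance, the adversary can do more harm with all its inputs rejected than with all of them selected.

## 6. Concluding remarks

We have computed MultiKrum's robustness coefficient for $n>3f$, with worst cases made of at most five groups of points. We have also found its sharp growth at the breakdown point.

Three questions remain open: the exact value for $2f<n\le3f$ and $m>f$, the exact value at $m=n-f-1$ for $3f<n\le4f$, and how much the coefficient can decrease in dimension $d<n-2f$.

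## Appendix A. Elementary relations

**Lemma A.1.** *Let $n>3f$, $\alpha_0\le\alpha\le\min(m,g)$ and $s\in I_\alpha$.*

*(a) If $\alpha>\alpha_0$, then $s\in I_{\alpha-1}$ and $\Phi_\alpha(s)\le\Phi_{\alpha-1}(s)$.*

*(b) Put $\beta=(f-\alpha s)/c$, or $\beta=f/g$ if $c=0$. The triple $(\frac ng-s,\frac ng-\beta,\frac ng+1)$ is admissible. It has $v=1-\beta^2$ and $\Psi_\alpha=\Phi_\alpha(s)$.*

*Proof.* (a) Clearly $I_\alpha\subset I_{\alpha-1}$. Write $Y=n/g\ge\max(1,s)$. Passing to $\alpha-1$ adds $Y-s$ to $uY+\alpha s$, and adds $1-s^2$ to $L+\alpha s^2$. This settles the case $s\ge1$. For $s<1$, it suffices to show that
$$2(Y-s)(L+\alpha s^2)\ge(1-s^2)(uY+\alpha s).$$
Put $x=\alpha s/L\le1$. As $u\le L$, the difference divided by $L$ is at least $2(Y-s)(1+xs)-(1-s^2)(Y+x)$. This increases with $Y$, and equals $(1-s)^2(1-x)\ge0$ at $Y=1$.

(b) We have $\alpha s+c\beta=f$ and $-1\le\beta\le f/g\le s\le n/g$. So the triple is admissible, with $2(\alpha a+cp)=gq$ and $G=0$. By (1), $\Delta=r(gp-fr)=h(1-\beta^2)$. Finally, $Q_0=h(\alpha s^2+c\beta^2+f)$ and $\mathcal E=\frac hm(un/g+\alpha s)$. ∎

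**Lemma A.2.** *Under the hypotheses of Proposition 5, the relations (12) hold.*

*Proof.* The numerator of $\eta$ is at least $fgh$ and its denominator is at most $2fh$. So $g/2\le\eta\le f$, which gives $g\le2f$ and $\theta\le\frac{2f-g}{4f}\le\frac14$. By (10),
$$n\lambda=f\big(g+2f\theta-(2-\theta)c\big)\le fn/2,\qquad n\Lambda=gL+f\theta(2f+c).$$
The inequality $\mu\ge f\theta$ now reads $gL\ge h\theta(2f+c)$. It holds because $2f+c\le2L$ and $2h\theta\le g$.

Since $nh-2f^2=g(g+3f)$, the inequality $\Lambda\ge h\theta$ follows from $\theta(g+3f)\le f$. That in turn follows from $(2f-g)(g+3f)=4f^2-(g-f)(g+2f)$.

Next, $n(\Lambda g-c\theta f)=g^2L+2f^2\theta\alpha=g^2L+\alpha f^2-\alpha f\eta=nu\eta$. The last identity in (12) is a rearrangement of (10). ∎

## Appendix B. The lower bound for $m$ arbitrary: condition (3)

For an admissible triple, (2) gives $hv/p^2\le\max_{0\le z\le1}(gz-fz^2)$. This yields two criteria.

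- If $g\le2f$, then $v/p^2\le g^2/(4fh)\le\frac13$. So (3) holds when $c\ge2$.
- If $g\ge2f$, then $v/p^2\le(g-f)/(g+f)$. So (3) holds when $cf\ge g$.

**Case $m<n/2$, $f\ge2$.** Here $c\ge g/2>1$, so the criteria cover every admissible triple.

**Case $m<n/2$, $f=1$.** Here $g\ge2$, $m\le g$ and $k\ge2$. If $\alpha=0$, then $cf=g$. If $\alpha\ge1$, take the maximizer of Lemma 2 with $p=1$, and suppose $v>0$. Then $Q_1+cG>Q_0$. Since $k\alpha\ge\alpha+1\ge m$, lowering $a$ and $q$ equally does not lower $\mathcal E$, but it does lower $Q_1+cG$. Hence $a=0$. Now (2) gives $(c+1)v\le hv\le c-\alpha\le c-1$.

**Case $m\ge n/2$.** Here $\alpha=m-f\ge g/2$ and $c=k$. Use the triple of Lemma A.1(b) at the maximizing $s$. If $s=L/\alpha$, then $cv=0$. Otherwise $c\ge1$ and $s_0\le s<L/\alpha$, so $\alpha<fn/g$.

If $g\le2f$, the first criterion applies unless $k=1$, which is the exception in Theorem 1.

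If $g>2f$, then $f<\alpha<2f$. Thus $f\ge2$, $c\ge2$ and $g\le c+2f-1$. It follows that $cf\ge g$, unless $c=2$ and $g=2f+1$. In that last case,
$$\alpha s\ge\alpha s_0=\frac{(4f^2-1)(f+2)}{f(4f+1)}\ge f .$$
Therefore $\beta\le0$, $p\ge n/g\ge9/5$, and $v\le1\le p^2/3$, which is (3).

**The exception.** Let $m=h-1$ and $3f<n\le4f$. Proposition 1 with $\alpha=g$ gives $\kappa_m^\star\ge\Phi_g(f/g)$. In $\Phi_{g-1}(s)$, use $\alpha s\le f+1$ and $L+\alpha s^2\ge fh/g$. Together these give
$$\frac{(2fh-n)^2}{m^2fg}\le\kappa_m^\star\le K_m\le\frac{(2fh+g)^2}{m^2fg}.$$
Both ends equal $\frac{4f}g(1+O(1/n))$.
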